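# The Tracking Threshold for Diffusing Targets with Rapidly Switching Data Association

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper addresses the question of how much data association uncertainty an optimal tracker can tolerate. A fixed number $M\ge2$ of targets, driven by independent standard Wiener processes, are observed through a one-to-one real-analytic sensor in Gaussian noise of level $\sigma\to0$. The observation channels are reshuffled uniformly at rate $\lambda$. For each such model, the necessary and sufficient condition for consistent estimation of the unordered positions is shown to be one of three: $\lambda\sigma^3\to0$, $\lambda\sigma^4\to0$, or no restriction on $\lambda$. The first and most restrictive condition occurs exactly when the sensor is affine and $M\ge3$. Tracking therefore remains possible well after the association probabilities have become uniform. For affine sensors, the optimal error in probability is determined up to constants for every $\lambda$. In discrete time, with noise level $\nu\ge1$ per scan, a scan rate much larger than $\nu^6$ resolves any fixed number of diffusing targets. By comparison, $M$ motionless targets on a line are known to need on the order of $\nu^{2M}$ scans.

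## I. Introduction

Closely spaced targets are the difficult case in radar, sonar and video tracking. When the spacing is below the noise of a single measurement, the origin of each measurement is unclear, and practical trackers lose or merge tracks. There are two possible explanations:

(i) the algorithm discards information that the observations contain, or

(ii) the observations do not contain the information.

Much of the tracking literature concerns the first explanation. The joint probabilistic data association (JPDA) filter [2] is known to coalesce neighboring tracks [3]; remedies and comparisons appear in [4], [5]. Yang and Mehta [1] posed the problem in continuous time, with the association evolving as a Markov chain on permutations, and proposed a feedback particle filter for it (JPDA-FPF). The switching rate of their chain measures the amount of association uncertainty. This turns the second explanation into a precise question: *how fast can the association switch before every tracker fails?*

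Two lines of earlier work are closest to this question.

(i) The first uses symmetric functions of the measurements, which require no association. This is the idea of Kamen's symmetric measurement equations [6]. For a *fixed* configuration, the theory of orbit recovery [7]–[10] shows that such moments govern the problem at high noise. If moments of degree $k$ are needed, then the order of $\nu^{2k}$ scans are needed. For $M$ points on a line, $k=M$. This suggests that each additional target worsens the threshold.

(ii) The second is filtering with small observation noise and known association; cf. [11]. Picard [12] showed that the quadratic variation of a nearly observed process can reveal hidden coordinates. A related mechanism appears in [13].

In this paper, we determine the threshold, and find that it does not worsen beyond three targets. The reason is easiest to see for Brownian targets on a line. The power sum $p_k=\sum_n (X^n)^k$ is observed with

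$$
[\text{Information rate}]\approx[\text{Switching rate}]\cdot[\text{Signal-to-noise ratio between switches}]^k ,
$$

and Itô's formula gives

$$
\mathrm d\langle p_j,p_k\rangle_t=jk\,p_{j+k-2}\,\mathrm dt .
$$

Accurate paths of the sums up to degree $k$ thus yield the sums up to degree $2k-2$. From degree two nothing is gained. From degree three one obtains degrees $4,6,10,\dots$, and hence the whole configuration.

We prove that three moments suffice for every one-to-one analytic sensor in every dimension, and that two suffice unless the sensor is affine. Matching converses hold for all estimators. One consequence is that, as far as the threshold is concerned, the linear sensor is the *worst* sensor.

Several tools are borrowed. Lemma 2.1 is a version of the moment bounds in [7]–[9]. The covariation estimator is a form of pre-averaging [14]. Perturbing the drift to obtain a lower bound goes back to Bobrovsky and Zakai [15]. Inner products of gradients are used to generate invariants in [16]. The contributions here are the threshold, the classification of sensors, and the optimal error under unknown association.

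The paper is organized as follows. Sec. II reviews the information in one unlabelled scan. The threshold appears in Sec. III, the optimal error for affine sensors in Sec. IV, and the discrete-time results in Sec. V. Proofs are collected in the Appendix.

## II. Preliminaries: Moments of an Unlabelled Scan

A configuration is $x=(x^1,\dots,x^M)\in\mathbb R^D$, with $x^n\in\mathbb R^d$ and $D=Md$. Its unordered version is denoted by $[x]$, and $\operatorname{dist}(x,x')$ is the least Euclidean distance between $x$ and a permutation of $x'$.

Throughout, the sensor $h:\mathbb R^d\to\mathbb R^s$ is real-analytic and one-to-one. There are $L\ge M$ channels, with signal

$$
H(x)=\big(h(x^1),\dots,h(x^M),0,\dots,0\big).
$$

Any extra channels carry pure noise, which is the clutter model of [1]. For a multi-index $\alpha\neq0$, the *moment* of degree $|\alpha|$ is

$$
m_\alpha(x)=\sum_{n=1}^M h(x^n)^\alpha .
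$$

The vector of all moments of degree at most $k$ is denoted by $m^{(k)}$. We write $\Gamma(f,g)=\nabla f\cdot\nabla g$, and $\mathrm{KL}$ for relative entropy.

**Lemma 2.1.** *Let $Q_x^\theta$ be the law of $\sqrt\theta\,\Pi H(x)+\xi$, where $\Pi$ is a uniform permutation of the channels and $\xi$ is an independent standard Gaussian vector. Fix an integer $J\ge1$. For $x,x'$ in a bounded set and all $\theta>0$,*

$$
\mathrm{KL}(Q^\theta_x\|Q^\theta_{x'})\le C\Big[\sum_{1\le k<J}\theta^k|m^{(k)}(x)-m^{(k)}(x')|^2+\theta^J|x-x'|^2\Big].
$$

A proof is included in Appendix A.

## III. Tracking Threshold with Data Association Uncertainty

### A. Problem statement, assumptions and notation

The integers $M\ge2$, $L$, $d$, $s$, $r\ge1$ and the horizon $T>0$ are fixed. The model is as follows.

(i) The state is $\Xi_t=(X_t,\dot X_t,\dots,X_t^{(r-1)})$, where $X_t\in\mathbb R^D$ and

$$
\mathrm dX_t^{(r-1)}=a(\Xi_t)\,\mathrm dt+\mathrm dB_t. \tag{1}
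$$

The drift $a$ is globally Lipschitz, and the law of $\Xi_0$ is arbitrary. The case $r=1$ is a diffusion. The case $r=2$ includes the white-noise acceleration model.

(ii) The association $\Psi_t$ is a permutation of the channels. It has an arbitrary initial law, and is redrawn uniformly at the points of a Poisson process of rate $\lambda>0$.

(iii) The observation is

$$
\mathrm dZ_t=\Psi_tH(X_t)\,\mathrm dt+\sigma\,\mathrm dW_t,\qquad 0<\sigma\le1. \tag{2}
$$

(iv) $B$ and $W$ are standard Wiener processes, and $\Xi_0,B,\Psi,W$ are independent.

For $L=M$, the association chain is that of [1, Sec. IV], with transition rate $q=\lambda/M!$.

An *estimator* is a measurable function of $(Z_t)_{t\le T}$. Along a sequence of parameters $(\sigma,\lambda)$ with $\sigma\to0$, the targets are called *trackable* if there are estimators with $\operatorname{dist}(\hat X,X_T)\to0$ in probability. Equivalently, the exact posterior of $[X_T]$ concentrates at the truth.

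### B. The threshold

Define the information rates

$$
\rho_k=\sigma^{-2}(1+\lambda\sigma^2)^{1-k}.
$$

Let $\mathcal M_k$ be the completed $\sigma$-field generated by the noise-free path $(m^{(k)}(X_t))_{t\le T}$. Let $k^*$ be the least $k\ge1$ for which $[X_T]$ is $\mathcal M_k$-measurable. It does not depend on $\sigma$ or $\lambda$.

**Theorem 3.1.** *Consider the model (1)–(2), with $h$ one-to-one and real-analytic.*

*(i) Along any sequence with $\sigma\to0$, the targets are trackable if and only if $\rho_{k^*}\to\infty$.*

*(ii) Always $k^*\le3$. Moreover, $k^*=3$ if and only if $h$ is affine and $M\ge3$.*

The proof is completed in Appendix E. Since $\rho_2^{-1}=\sigma^2+\lambda\sigma^4$ and $\rho_3^{-1}=(\sigma+\lambda\sigma^3)^2$, only three thresholds are possible. All three occur; the examples below are verified in Appendix E.

| $k^*$ | Trackable if and only if | Example |
|---|---|---|
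| 3 | $\lambda\sigma^3\to0$ | $h(x)=x$, $M\ge3$ |
| 2 | $\lambda\sigma^4\to0$ | $h(x)=(x,\lVert x\rVert^2)$, $M\ge3$ |
| 1 | no condition on $\lambda$ | $h(x)=e^x$, $d=1$ |

The identities of the targets can also be retained.

**Corollary 3.2.** *Suppose that $X_0$ is deterministic with distinct positions, that $(r,d)\ne(1,1)$, and that $\rho_{\max(k^*,2)}\to\infty$. Then there are estimators with $\hat X-X_T\to0$ in probability.*

**Remark 1.** The association is lost much earlier. Suppose $\lambda\sigma^2\to\infty$. Deleting the drift of (2) after the last switch changes the joint law by $o(1)$ in total variation, by Girsanov's theorem and Pinsker's inequality. After the deletion, $\Psi_T$ is uniform and independent of the data, provided that a switch has occurred. Hence $\mathsf P(\Psi_T=\cdot\mid Z)$ converges in probability to the uniform law. In the range $\sigma^{-2}\ll\lambda\ll\sigma^{-3}$, every target can be located although the association probabilities are asymptotically uninformative.

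### C. Example: Scalar sensors

On the line, the classification can be made fully explicit. The proof appears in Appendix F.

**Theorem 3.3.** *Let $d=s=1$, and let $\Xi_0$ have an everywhere positive density. Then $k^*=1$ if and only if $h'$ is neither constant nor periodic.*

For all such sensors, the sum of the channels, which does not involve the association at all, determines the configuration in the limit $\sigma\to0$.

## IV. Optimal Error for Affine Sensors

### A. The error formula

Let $h$ be affine. The constants and the moments of degree at most $k$ then span

$$
\mathcal P_k=\Big\{\sum_nP(x^n):\ P\text{ a polynomial},\ \deg P\le k\Big\}.
$$

Let $K$ be the least $k$ such that the gradients of $\mathcal P_k$ span $\mathbb R^D$ at some point, and hence at almost every point. Appendix D shows that $\min(M,3)\le K\le M$, with $K=M$ when $d=1$. Set $R_1=\rho_1$ and

$$
R_k=\sup_{j\ge0}\Big(\rho_{\,2+\lceil (k-2)/2^j\rceil}\Big)^{1/(2r)^j}\quad(k\ge2),\qquad
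\delta=R_K^{-\frac{2r-1}{4r}}. \tag{3}
$$

The integer $j$ counts how many times a covariation is taken. Directly from (3), the sequence $R_k$ is nonincreasing, and

$$
R_k\ge\max(1,\rho_k),\qquad R_{2k-2}\ge R_k^{1/(2r)}\quad(k\ge2). \tag{4}
$$

Also, $\delta\to0$ if and only if $\rho_{\min(M,3)}\to\infty$.

**Theorem 4.1.** *Let $h$ be affine and one-to-one. For every $\eta>0$ there are $c,C>0$ such that, for all $0<\sigma\le1$ and $\lambda>0$:*

*(i) some estimator satisfies $\mathsf P\{\operatorname{dist}(\hat X,X_T)\le C\delta\}\ge1-\eta$;*

*(ii) every estimator satisfies $\mathsf P\{\operatorname{dist}(\hat X,X_T)\le c\delta\}\le\eta$.*

The constants depend on $\eta$ and on the fixed model, including $M$. Part (ii) is proved in Appendix D and part (i) in Appendix E.

### B. Example: Six targets on a line

Take $M=6$, $r=d=1$ and $\lambda=\sigma^{-\alpha}$. Formula (3) gives $\delta\asymp\sigma^{e}$, as follows.

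| Range of $\alpha$ | Exponent $e$ | Source of information |
|---|---|---|
| $\alpha\le2$ | $1/2$ | same order as with known association |
| $2\le\alpha\le16/7$ | $(12-5\alpha)/4$ | six moments |
| $16/7\le\alpha\le5/2$ | $(8-3\alpha)/8$ | four moments, one covariation step |
| $5/2\le\alpha<3$ | $(3-\alpha)/8$ | three moments, two covariation steps |
| $\alpha\ge3$ | $0$ | not trackable |

The direct rate $\rho_6$ ceases to diverge already at $\alpha=12/5$.

**Remark 2.** Take $r=d=1$, $L=M$, $a=0$, $h(x)=x$ and independent Gaussian priors. The variance of each JPDA-FPF particle population satisfies $\dot\Sigma=1-\sigma^{-2}\Sigma^2\sum_m\beta_m^2$, where the association probabilities $\beta_m$ sum to one; cf. [1, Sec. III-E]. Thus $\Sigma_T=O(\sigma)$ for every $\lambda$. If the populations had the true marginal posteriors, their means would have error of order $\sigma^{1/2}$. Theorem 4.1(ii) excludes this when $\sigma\to0$ and $\lambda\sigma^2\to\infty$. In that regime the JPDA-FPF understates its error by an unbounded factor.

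## V. Tracking with Discrete Scans

In the classical formulation, (2) is replaced by scans at the times $i/\lambda\le T$:

$$
Z_i=\Psi_iH(X_{i/\lambda})+\nu\,\xi_i,\qquad \nu\ge1. \tag{5}
$$

The permutations $\Psi_i$ are uniform, the vectors $\xi_i$ are standard Gaussian, and all are independent of each other and of the targets.

**Theorem 5.1.** *Theorems 3.1 and 4.1 and Corollary 3.2 hold for (5), with $\sigma^2:=\nu^2/\lambda$, so that $\rho_k\asymp\lambda\nu^{-2k}$. In particular, $\lambda/\nu^6\to\infty$ suffices for every fixed $M$ and every one-to-one analytic sensor. For affine sensors and $M\ge3$ it is also necessary.*

The proof appears in Appendix G.

## VI. Conclusion

For diffusing targets and one-to-one analytic sensors, the tolerable switching rate is of order $\sigma^{-3}$, of order $\sigma^{-4}$, or unlimited. The process noise, whose covariance is known, removes the need to measure moments of degree above three.

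The number of targets still affects the error exponent and the constants, and the estimators are not claimed to be computationally efficient for large $M$. An explicit criterion separating $k^*=1$ from $k^*=2$ beyond scalar sensors is left open.

## Appendix

The following conventions are used. Constants $C$ never depend on $\sigma$, $\lambda$ or the time window.

By Girsanov's theorem, the law of $\Xi$ is equivalent to its law with $a=0$, with a density that does not involve $(\sigma,\lambda)$. All the assertions concern null sets or events of small probability, so **we take $a=0$**. For the same reason, in moment estimates we may condition $\Xi_0$ to lie in a large ball. Then $\sup_t|\Xi_t|$ has all moments, and $\|X_t-X_{t'}\|_p\le C_p|t-t'|^{1/2}$. For $t>0$, $X_t$ has a density, which is bounded uniformly for $t$ away from zero.

We also use the following standard consequence of Girsanov's theorem. If $v$ is adapted, then the law of $B+\int v\,\mathrm dt$ has relative entropy at most $\frac12\mathsf E\int|v|^2\mathrm dt$ with respect to Wiener measure.

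### A. Information bounds

**Proof of Lemma 2.1.** For $\theta\ge1$, convexity bounds the left side by $\frac\theta2|H(x)-H(x')|^2$, which suffices.

Let $\theta\le1$, and let $p_x$ be the density of $Q_x^\theta$ with respect to the standard Gaussian law. Its Hermite coefficients are $\theta^{k/2}T_k(x)/k!$, where $T_k(x)=\mathsf E(\Pi H(x))^{\otimes k}$. Jensen's inequality gives $\|1/p_{x'}\|_2\le C$. By the $\chi^2$ bound, Cauchy–Schwarz and Gaussian hypercontractivity,

$$
\mathrm{KL}(Q_x^\theta\|Q_{x'}^\theta)\le C\|p_x-p_{x'}\|_4^2\le C\sum_{k\ge1}\frac{(3\theta)^k}{k!}|T_k(x)-T_k(x')|^2 .
$$

Each entry of $T_k$ is a symmetric polynomial of degree $k$ in the channels, hence a polynomial in $m^{(k)}$. This bounds the terms with $k<J$. For $k\ge J$, use $|T_k(x)-T_k(x')|\le C^k|x-x'|$. ∎

**Frozen observations.** Fix $t_0\in[0,T)$ and any law for $\Psi_{t_0}$. For a path $x$, let $\mathsf Q_x$ be the law of the increments of $Z$ on $[t_0,T]$ given $X=x$.

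If $\lambda\sigma^2<1$, put $\mathsf Q_x^\circ=\mathsf Q_x$. Otherwise, let $\underline t$ be the last switching time in $(t_0,t]$, or $t_0$ if there is none. Define $\mathsf Q_x^\circ$ by replacing $x_t$ with $x_{\underline t}$ in (2). Then

$$
\mathrm{KL}(\mathsf Q_x\|\mathsf Q_x^\circ)\le\frac1{2\sigma^2}\mathsf E\int_{t_0}^T|H(x_t)-H(x_{\underline t})|^2\mathrm dt,
\qquad
\frac1{\sigma^2}\mathsf E\int_{t_0}^T|X_t-X_{\underline t}|^2\mathrm dt\le\frac{C(T-t_0)}{\lambda\sigma^2}. \tag{6}
$$

The second bound holds because $\mathsf E(t-\underline t)\le1/\lambda$.

**Lemma A.1.** *Fix $J\ge1$. For paths $x,x'$ with values in a bounded set,*

$$
\mathrm{KL}(\mathsf Q^\circ_x\|\mathsf Q^\circ_{x'})\le C|x_{t_0}-x'_{t_0}|^2+C\int_{t_0}^T\Big[\sum_{k<J}\rho_k|m^{(k)}(x_t)-m^{(k)}(x'_t)|^2+\rho_J|x_t-x_t'|^2\Big]\mathrm dt .
$$

*Proof.* If $\lambda\sigma^2<1$, reveal $\Psi$ and use $\sigma^{-2}\le2^{J-1}\rho_J$.

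Otherwise, reveal $\Psi_{t_0}$ and the switching times $t_i$. The intervals between switches then give independent observations. The first contributes at most $C|x_{t_0}-x'_{t_0}|^2/(\lambda\sigma^2)$ on average. On the interval starting at $t_i$, of length $\ell_i$, the total increment is a sufficient statistic. After scaling, its law is $Q^\theta_{x_{t_i}}$ with $\theta=\ell_i/\sigma^2$. Apply Lemma 2.1. For $F\ge0$, the Poisson property gives

$$
\mathsf E\sum_i(\ell_i/\sigma^2)^kF(t_i)\le k!\,\lambda(\lambda\sigma^2)^{-k}\int_{t_0}^TF\,\mathrm dt\le C\rho_k\int_{t_0}^TF\,\mathrm dt. \qquad∎
$$

### B. Estimation of moments and covariations

In this subsection, $h$, $f$ and $g$ are smooth, with derivatives of polynomial growth. The symbol $O(b)$ denotes a random variable whose $L^p$ norm is at most $C_pb$ for every finite $p$. All windows have length at most $\min(1,T)$.

A *statistic* of a window is a function of the increments of $Z$ in that window which is unchanged by permuting the channels. We say that $f$ is *readable in time $\tau$* if every window $[t,t+\tau]\subset[0,T]$ has a statistic $S$ with

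$$
S=O(1),\qquad \mathsf E[S\mid\Xi_t,\Xi_{t+\tau}]=f(X_t)+O(\sqrt\tau). \tag{7}
$$

**Independence.** A statistic of a window starting at $t$ may be computed after relabelling the channels by $\Psi_t^{-1}$. It is then a function of the target path in the window, of $\Psi_t^{-1}\Psi_{t+\cdot}$, and of $\Psi_t^{-1}(W_{t+\cdot}-W_t)$. The last two processes are independent of the past and of $\Xi$. Thus statistics of non-overlapping windows are independent given $\Xi$.

By the Markov property, they are also independent given the states at all the window endpoints. The conditional law of each then depends only on its own two endpoint states.

It follows that readability persists when $\tau$ is increased. It is preserved by linear combinations with bounded coefficients. Finally, if $f,g$ are readable in time $\tau$, then $fg$ is readable in time $2\tau$: multiply the statistics of two adjacent windows.

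**Lemma B.1.** *For $\rho_k$ large, every moment of degree at most $k$ is readable in time $C/\rho_k$. The statistics do not depend on $h$.*

*Proof.* Put $\epsilon=(1+\lambda\sigma^2)^{-1}$ and $\ell=\epsilon\sigma^2$, so that $\lambda\ell\le1$. Write $h^\alpha=h_{c_1}\cdots h_{c_k}$. Split a cell of length $\ell$ into equal consecutive intervals $I_1,\dots,I_k$, and set

$$
S_0=\sum_{l=1}^L\prod_{i=1}^k\Big(\frac k\ell\int_{I_i}\mathrm dZ^l_{c_i}\Big)=O(\epsilon^{-k/2}).
$$

The noises in the $k$ factors are independent and centered. They do not contribute to $\mathsf E[S_0\mid \Xi]$.

Suppose first that the configuration is a constant $x$. Given one time in each $I_i$, the switches split $\{1,\dots,k\}$ into runs. The expected product, summed over the channels, is $L\prod_\beta(m_\beta(x)/L)$, with one multi-index $\beta$ for each run. There is a single run with probability at least $e^{-1}$. The mean of $S_0$ is therefore

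$$
\mu(x)=\pi\,m_\alpha(x)+\text{a polynomial in moments of lower degree},
$$

where $e^{-1}\le\pi\le1$ and the coefficients are known and bounded.

Now average $S_0$ over $N=\lceil\epsilon^{-k}\rceil$ consecutive cells starting at $t$. Their total length is $\tau\le2/\rho_k$. The average $S$ satisfies $\mathsf E[S\mid\Xi]=\mu(X_t)+O(\sqrt\tau)$. By conditional independence and the Marcinkiewicz–Zygmund inequality,

$$
S-\mathsf E[S\mid\Xi]=O(N^{-1/2}\epsilon^{-k/2})=O(1).
$$

Thus $\mu$ is readable. Induction on $k$ and the closure properties give the claim for $m_\alpha$. ∎

**Lemma B.2.** *Let $f,g$ be readable in time $\tau$, with $\tau$ small.*

*(i) For $C\tau^{1/(2r)}\le t\le T$, there is an estimator of $f(X_t)$ with error $O(\tau^{(2r-1)/(4r)})$.*

*(ii) $\Gamma(f,g)$ is readable in time $C\tau^{1/(2r)}$.*

*Proof.* Let $N=\lceil\tau^{1/(2r)-1}\rceil$ and $\Delta=2N\tau\asymp\tau^{1/(2r)}$. Then $\sqrt\tau+1/N\le C\Delta^r$ and $N^{-1/2}\le C\Delta^{r-1/2}$.

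Split $[t,t+\Delta]$ into $2N$ blocks of length $\tau$. Read $f$ on the even blocks and $g$ on the odd blocks, obtaining $S_i^f,S_i^g$ for $0\le i<N$. For a fixed polynomial $w$, put

$$
\hat f=\frac1N\sum_iw(i/N)S^f_i,
$$

and define $\hat g$ likewise. Let $\mathcal G$ be generated by the states at the block endpoints. Then $\hat f,\hat g$ are independent given $\mathcal G$, and (7) gives

$$
\hat f-\mathsf E[\hat f\mid\mathcal G]=O(\Delta^{r-1/2}),\qquad
\mathsf E[\hat f\mid\mathcal G]=\int_0^1w(v)f(X_{t+v\Delta})\,\mathrm dv+O(\Delta^r). \tag{8}
$$

Let $I_u=\int_0^u\frac{(u-u')^{r-1}}{(r-1)!}\mathrm dB_{t+u'}$, so that $X_{t+u}$ is its Taylor polynomial of degree $r-1$ at $t$, plus $I_u$. Since $|I_{v\Delta}|^2=O(\Delta^{2r-1})=O(\Delta^r)$, Taylor's formula gives

$$
f(X_{t+v\Delta})=P(v)+\nabla f(X_t)\cdot I_{v\Delta}+O(\Delta^r), \tag{9}
$$

with a random polynomial $P$ of degree less than $r$.

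For (i), choose $w$ so that $\int_0^1wP=P(1)$ for all such $P$. Then (8)–(9) give $\hat f=f(X_{t+\Delta})+O(\Delta^{r-1/2})$.

For (ii), let $w$ be the Legendre polynomial of degree $2r$ on $[0,1]$, and put $\Phi=\int_0^1w(v)I_{v\Delta}\mathrm dv$. This is a centered Gaussian vector with covariance $\chi\Delta^{2r-1}\mathrm{Id}$, where $\chi>0$ depends only on $r$. For $l<r$, the covariance of $I_{v\Delta}$ and $I^{(l)}_\Delta$ is a polynomial in $v$ of degree less than $2r$. Hence $\Phi$ is independent of $(\Xi_t,\Xi_{t+\Delta})$.

Set $S=\hat f\hat g/(\chi\Delta^{2r-1})$. By (8)–(9), $S=O(1)$ and

$$
\mathsf E[S\mid\mathcal G]=\frac{(\nabla f(X_t)\cdot\Phi)(\nabla g(X_t)\cdot\Phi)}{\chi\Delta^{2r-1}}+O(\sqrt\Delta).
$$

Conditioning on the two outer endpoint states gives (7) for $\Gamma(f,g)$. ∎

### C. Three moments suffice, and two for a non-affine sensor

Fix $k$. Let $\mathcal V$ be the space of smooth $\varphi:\mathbb R^d\to\mathbb R$ such that $\sum_n\varphi(X^n_t)$ is $\mathcal M_k$-measurable for all $t\in(0,T]$. It contains the polynomials of degree at most $k$ in $h$.

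The space $\mathcal V$ is closed under $\Gamma$. Indeed, the $(r-1)$th time derivatives of the sums for $\varphi$ and $\psi$ have covariation $\int\sum_n\Gamma(\varphi,\psi)(X^n_t)\,\mathrm dt$, and the integrand is continuous.

Call an analytic function $u$ *resolved* if the unordered values $u(X_t^1),\dots,u(X^M_t)$ are $\mathcal M_k$-measurable for all $t\in(0,T]$. By Newton's identities, this holds if and only if all powers of $u$ lie in $\mathcal V$.

**Lemma C.1.** *Let $u$ be real-analytic on $\mathbb R^d$. It is resolved in each of the following cases:*

*(i) $wv^l$ and $wv^lu$ lie in $\mathcal V$ for all $l\ge0$, where $w\not\equiv0$ is analytic and $v$ is analytic and nonconstant;*

*(ii) $u,u^2,u^3\in\mathcal V$;*

*(iii) $u,u^2\in\mathcal V$ and $u$ is not affine.*

*Proof.* (i) Write $u_n,v_n,w_n$ for the values at $X^n_t$. Since $X_t$ has a density, almost surely the $v_n$ are distinct and the $w_n$ are nonzero. The given sums are the moments of the atomic measures $\sum w_n\delta_{v_n}$ and $\sum w_nu_n\delta_{v_n}$. They determine both measures, and the $u_n$ are the ratios of their masses.

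(ii) Put $g=|\nabla u|^2$. The product rule gives

$$
\Gamma(u^i,u^j)=ij\,g\,u^{i+j-2}, \tag{10}
$$

$$
\Gamma(\varphi u^2,\psi)-2\Gamma(\varphi u,\psi u)+\Gamma(\varphi,\psi u^2)=-2g\varphi\psi. \tag{11}
$$

If $g\equiv0$, then $u$ is constant. If $g$ is a positive constant, (10) with $j=3$ generates all powers of $u$.

Otherwise, (10) gives $gu^i\in\mathcal V$ for $0\le i\le4$. Suppose $g^{2l+1}u^i\in\mathcal V$ for $0\le i\le4$. Apply (11) with $\varphi=g^{2l+1}u^i$ and $\psi=gu^j$, where $0\le i,j\le2$. This gives the same assertion for $l+1$. Now (i) applies with $w=g$ and $v=g^2$.

(iii) First, $g$ is nonconstant. If not, rescale so that $|\nabla u|\equiv1$. Gradient lines are then straight, and $u(x+t\nabla u(x))=u(x)+t$ for all real $t$. As $u$ is 1-Lipschitz,

$$
|u(x)+t-u(x')|\le|x+t\nabla u(x)-x'|.
$$

Letting $t\to\pm\infty$ gives $u(x')=u(x)+\nabla u(x)\cdot(x'-x)$, a contradiction.

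By (10), $g,gu,gu^2\in\mathcal V$. By (11) with $(\varphi,\psi)=(g,1)$ and $(g,g)$, also $g^2,g^3\in\mathcal V$. Part (ii), *applied to $g$*, shows that all powers of $g$ lie in $\mathcal V$. Put $w=\Gamma(g,g)\not\equiv0$. Then

$$
wg^l=\frac{\Gamma(g^{l+1},g)}{l+1},\qquad
wg^lu=\frac{\Gamma(g^{l+1},gu)}{l+1}-\frac{\Gamma(g^{l+2},u)}{l+2}
$$

both lie in $\mathcal V$. So (i) applies with $v=g$. ∎

**Lemma C.2.** *For all $t\in(0,T]$, $[X_t]$ is $\mathcal M_3$-measurable. It is $\mathcal M_2$-measurable if $h$ is not affine or if $M=2$.*

*Proof.* For $k=3$, every function $e\cdot h$, $e\in\mathbb R^s$, is resolved by Lemma C.1(ii). For $k=2$ and non-affine $h$, part (iii) applies to all $e$ outside a proper subspace. In either case, $\sum_n\exp(\mathrm i\,e\cdot h(X_t^n))$ is measurable for a countable dense set of $e$. This determines the unordered values $h(X^n_t)$. It therefore determines $[X_t]$, because $h$ has a Borel inverse on its range.

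For $M=2$, two moments give $h(x^1)+h(x^2)$ and $(h(x^1)-h(x^2))^{\otimes2}$, which determine the unordered pair. ∎

### D. Proof of the lower bound in Theorem 4.1

**Bounds on $K$.** Suppose the $x^n$ are distinct and $(v^1,\dots,v^M)$ is orthogonal to the gradients of $\mathcal P_M$ at $x$. Take $P(z)=(e\cdot z)^k$ for $k\le M$, with the $e\cdot x^n$ distinct. The Vandermonde determinant gives $e\cdot v^n=0$. This holds for an open set of $e$, so $v=0$ and $K\le M$.

Counting dimensions gives $K\ge2$, and $K=M$ if $d=1$. If $M\ge3$, the rotations of the target index space $\mathbb R^M$ that fix $(1,\dots,1)$ preserve $\mathcal P_2$. Their generic orbits have positive dimension, so $K\ge3$.

**Step 1: Coordinates.** List the moments in order of increasing degree. Retain a moment if, at some point, its gradient and those already retained are linearly independent. This gives $y=(y_1,\dots,y_D)$, with degrees $k_1\le\dots\le k_D=K$. Write $\bar R_i=R_{k_i}$. Call $x$ *regular* if the Jacobian $\nabla y(x)$ is invertible; almost every $x$ is regular.

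Near a regular point, use a cube in the $y$ coordinates. There, each $f\in\mathcal P_k$ depends only on the $y_j$ with $k_j\le k$, because its gradient lies in the span of their gradients.

Let $\Lambda(y)$ be the lower triangular Cholesky factor of $(\Gamma(y_i,y_j))_{i,j}$. Its $i$th row $\Lambda_i$ is a smooth function of the leading $i\times i$ block, whose entries lie in $\mathcal P_{2k_i-2}$. By (4),

$$
\Lambda_i\text{ depends only on the }y_j\text{ with }\bar R_j\ge\bar R_i^{1/(2r)}. \tag{12}
$$

(If $k_i=1$, the row is constant.)

**Step 2: Localization.** Let $\kappa\le\min(1,T/2)$ be small, and put

$$
\tau=\kappa R_K^{-1/(2r)}\le\kappa,\qquad t_0=T-\tau .
$$

There is a compact set of states with regular positions that contains $\Xi_t$ with probability at least $1-\eta/2$, for each $t\in[T/2,T]$. Condition on all the processes up to $t_0$, with $\Xi_{t_0}$ in this set. The constants below are uniform in this conditioning and do not depend on $\kappa$.

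On a cube of fixed size centered at $y(X_{t_0})$, the map $y$ has a smooth local inverse $\iota$ through $X_{t_0}$. Extend $\iota$ and $\Lambda$ to $\mathbb R^D$ by projecting onto the cube. The projection acts coordinatewise, so the dependence properties of Step 1 persist. The extended $\Lambda$ is Lipschitz and bounded, with bounded inverse.

Until $\Xi$ leaves a small fixed ball around $\Xi_{t_0}$, the $(r-1)$th derivative of $y(X_t)$ has bounded drift. Its martingale part is $\nabla y\,\mathrm dB=\Lambda\,\mathrm d\tilde B$, where $\tilde B$ is a Wiener process by Lévy's theorem. The probability of leaving the ball before $T$ is at most $C\tau$. Let $Y$ solve

$$
\mathrm dY^{(r-1)}=\Lambda(Y)\,\mathrm d\tilde B ,
$$

with the initial data of $y(X)$ at $t_0$.

Use (6) to freeze the observations, and then Girsanov's theorem to remove the bounded drift. By Pinsker's inequality, at a total variation cost of $C\sqrt\kappa$, we may suppose that

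$$
X=\iota(Y),\qquad Z\sim\mathsf Q^\circ_{\iota(Y)} .
$$

Also, $Y(T)$ lies in the cube except with probability $C\kappa$. For two paths with the same starting point, Lemma A.1 with $J=K$, together with (4), gives

$$
\mathrm{KL}\big(\mathsf Q^\circ_{\iota(Y')}\|\mathsf Q^\circ_{\iota(Y)}\big)\le C\sum_i\bar R_i\int_{t_0}^T|Y_i'-Y_i|^2\mathrm dt. \tag{13}
$$

**Step 3: A feedback perturbation.** We push the last coordinate, and use feedback to hold the others near their unperturbed paths. Put $\gamma_i=\bar R_i^{1/(2r)}/\kappa$, so that $\gamma_D=1/\tau$. For $\vartheta>0$, let $Y'$ have the same initial data as $Y$ and solve

$$
\mathrm dY'^{(r-1)}=U\,\mathrm dt+\Lambda(Y')\,\mathrm d\tilde B,\qquad V=Y'-Y,
$$

$$
U_D=\vartheta\tau^{-1/2},\qquad U_i=-\sum_{l<r}\binom rl\gamma_i^{r-l}V_i^{(l)}\quad(i<D).
$$

Define $\Theta_i=\int_{t_0}^{\cdot}(\Lambda_i(Y')-\Lambda_i(Y))\,\mathrm d\tilde B$ and the finite quantities

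$$
w_i=\mathsf E\,\Theta_i(T)^2,\qquad v_i=\mathsf E\int_{t_0}^TV_i^2\mathrm dt,\qquad \mathcal E=\sum_i\gamma_i^{2r}v_i .
$$

By (12) and the Lipschitz property,

$$
\gamma_iw_i\le\frac C\kappa\sum_j\bar R_jv_j=C\kappa^{2r-1}\mathcal E\le C\kappa\,\mathcal E. \tag{14}
$$

For $i<D$, $V_i$ is the convolution of $\mathrm d\Theta_i$ with $t^{r-1}e^{-\gamma_it}/(r-1)!$. The Itô isometry gives $\mathsf E\int|V_i^{(l)}|^2\le C\gamma_i^{2l+1-2r}w_i$ for $l<r$. Hence

$$
\gamma_i^{2r}v_i+\mathsf E\int_{t_0}^TU_i^2\,\mathrm dt\le C\gamma_iw_i .
$$

For the last coordinate,

$$
V_D(t)=\frac{\vartheta(t-t_0)^r}{r!\sqrt\tau}+\int_{t_0}^t\frac{(t-t')^{r-1}}{(r-1)!}\,\mathrm d\Theta_D(t'),
$$

so $\gamma_D^{2r}v_D\le C\vartheta^2+C\gamma_Dw_D$.

Summing and using (14) gives $\mathcal E\le C\vartheta^2+C\kappa\mathcal E$. For small $\kappa$ we conclude that

$$
\sum_i\bar R_iv_i+\mathsf E\int_{t_0}^T|U|^2\mathrm dt\le C\vartheta^2,\qquad
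\mathsf E\Big|V_D(T)-\frac{\vartheta\tau^{r-1/2}}{r!}\Big|^2\le C\kappa\vartheta^2\tau^{2r-1}. \tag{15}
$$

**Step 4: Testing.** Let $\hat y(Z)$ be any estimator of $Y_D(T)$. By (15), Girsanov's theorem and Pinsker's inequality, the laws of $Y'$ and $Y$ are within $C\vartheta$ in total variation. By (13) and (15), their observation laws are within $C\vartheta$ on average. Thus we may first replace $Y$ by $Y'$, and then replace the data generated from $Y'$ by the data $Z$ generated from $Y$. For every $b>0$, this gives

$$
\mathsf P\{|\hat y(Z)-Y_D(T)|\le b\}\le\mathsf P\{|\hat y(Z)-Y'_D(T)|\le b\}+C\vartheta. \tag{16}
$$

Construct $N$ perturbations on the same $\tilde B$, with $\vartheta=j/N^2$ for $j=1,\dots,N$. Take

$$
b=\frac{\tau^{r-1/2}}{4N^2r!}=\frac{\kappa^{r-1/2}}{4N^2r!}\,\delta .
$$

By (15) and Chebyshev's inequality, the $N$ values $Y_D'(T)$ are pairwise more than $2b$ apart, except with probability $C\kappa N^3$. When they are, at most one is within $b$ of $\hat y(Z)$. Averaging (16) over $j$ gives

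$$
\mathsf P\{|\hat y-Y_D(T)|\le b\}\le C/N+C\kappa N^3 .
$$

Apply this to $\hat y=y_D(\hat X)$. The function $y_D$ is symmetric and locally Lipschitz. So, for small $c$ and $Y(T)$ in the cube, $\operatorname{dist}(\hat X,X_T)\le c\delta$ implies $|\hat y-Y_D(T)|\le b$. Altogether,

$$
\mathsf P\{\operatorname{dist}(\hat X,X_T)\le c\delta\}\le\eta/2+C(\sqrt\kappa+1/N+\kappa N^3).
$$

Choose $N$, then $\kappa$, then $c$. ∎

### E. Completion of the proofs

**Sufficiency in Theorem 3.1(i).** Suppose $\rho_k\to\infty$. Lemmas B.1 and B.2(i) give consistent estimators of $m^{(k)}(X_t)$ for each $t\in(0,T]$. The growth condition on $h$ is harmless. Indeed, the estimators do not involve $h$, and $h$ may be cut off outside a ball containing the paths with high probability.

Any $\mathcal M_k$-measurable random vector is a limit in probability of continuous functions of finitely many such values. A diagonal argument shows that it too can be estimated consistently. Take $k=k^*$, and represent $[X_T]$ by its lexicographic ordering.

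**Necessity.** Let $k=k^*$, and pass to a subsequence on which $\rho_k$ is bounded. Since $\sigma\to0$, we have $k\ge2$ and $\lambda\sigma^2\to\infty$.

Let $X,X'$ be conditionally independent copies of the path given $\mathcal M_{k-1}$. Their moments of degree less than $k$ agree at all times. By minimality of $k$, $\operatorname{dist}(X_T,X'_T)>0$ with positive probability.

Suppose $\hat X$ is consistent, and take $t_0=0$. Then both

$$
\mathsf E[\operatorname{dist}(\hat X,X_T)\wedge1\mid X]\qquad\text{and}\qquad\mathrm{KL}(\mathsf Q_X\|\mathsf Q_X^\circ)
$$

tend to zero in probability. For the second, use (6) and the local Lipschitz property of $H$. Along a further subsequence, both converge almost surely.

We can therefore fix two paths $x,x'$ for which both limits hold, the lower moments agree, and $\operatorname{dist}(x_T,x_T')>0$. The estimator distinguishes them, so the total variation distance between $\mathsf Q_x^\circ$ and $\mathsf Q^\circ_{x'}$ tends to one. However, Lemma A.1 with $J=k$ bounds their relative entropy. This contradicts the Bretagnolle–Huber inequality $1-\mathrm{TV}\ge\frac12e^{-\mathrm{KL}}$.

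**Theorem 3.1(ii).** In view of Lemma C.2, only the case of affine $h$ with $M\ge3$ remains. Take $\lambda=\sigma^{-3}$. Then $\rho_2\to\infty$, but $\delta$ stays bounded below. By Theorem 4.1(ii) the targets are not trackable, so part (i) gives $k^*=3$. ∎

**The examples in Sec. III-B.** For $h(x)=e^x$ we have $\Gamma(h^j,h)=jh^{j+1}$, so $h$ is resolved with $k=1$. The sensor $(x,|x|^2)$ is not affine, so $k^*\le2$. Its field $\mathcal M_1$ is contained in the field $\mathcal M_2$ of the sensor $x$, so $k^*\neq1$ when $M\ge3$.

**Theorem 4.1(i).** When $R_K$ is below a fixed bound, take $\hat X=0$ and $C$ large. Suppose then that $R_K$ is large. The supremum in (3) is attained at some $j\le K$. Put $k=2+\lceil(K-2)/2^j\rceil$.

By Lemma B.1, the elements of $\mathcal P_k$ are readable in time $C/\rho_k$. The functions $\Gamma(f,g)$ with $f,g\in\mathcal P_l$ span $\mathcal P_{2l-2}$, by (10) for linear $u$ and because powers of linear forms span the polynomials. Applying Lemma B.2(ii) $j$ times reaches degree $2+2^j(k-2)\ge K$, in time $C/R_K$. Lemma B.2(i) then gives an estimator

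$$
\hat y=y(X_T)+O(\delta),
$$

with $y$ as in Appendix D.

Choose a permutation-invariant compact set of regular points that contains $X_T$ with high probability. Choose $b>0$ such that $y$ is uniformly bi-Lipschitz on the balls of radius $2b$ about its points. By Theorem 3.1 and Lemma C.2, the targets are trackable along every sequence with $R_K\to\infty$. So, for $R_K$ large enough, there is an estimator with $\operatorname{dist}(\check X,X_T)\le b$ with high probability.

Let $\hat X$ be a measurable minimizer of $|y(x)-\hat y|$ over $|x-\check X|\le b$. On the events above,

$$
\operatorname{dist}(\hat X,X_T)\le C|y(\hat X)-y(X_T)|\le2C|\hat y-y(X_T)| .
$$

Markov's inequality completes the proof. ∎

**Corollary 3.2.** Put $k=\max(k^*,2)$. By Lemma C.2 and continuity, the whole unordered path is $\mathcal M_k$-measurable. It suffices to show that it determines the labelled path almost surely. Measurability then follows from the Lusin–Souslin theorem, and consistency from the sufficiency argument above.

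We use Bulinskaya's lemma [17]. Almost surely, a $C^1$ process on a compact interval with uniformly bounded one-time densities has no zero in dimension $d\ge2$, and has only simple zeros in dimension one.

If $d\ge2$, no two targets ever meet. This follows from the polarity of points for $r=1$, and from the lemma for $r\ge2$. A continuous labelling starting at $X_0$ is then unique.

If $d=1$ and $r\ge2$, targets meet only at isolated times, with different velocities. The unordered position–velocity pairs are determined away from those times, and hence at all times by continuity. These pairs never coincide, so their continuous labelling is unique. ∎

### F. Proof of Theorem 3.3

Suppose $h'$ has a period $p>0$; this includes constant $h'$. Shift the path of target 1 by $p$ and that of target 2 by $-p$. This preserves null sets and the path of $\sum_nh(X^n_t)$, but changes $[X_T]$ almost surely. Hence $k^*\ne1$.

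Suppose now that $h'$ has no period. Since $h$ is one-to-one, it is not a polynomial of degree at most two. Let $\mathcal V_0$ be the smallest linear space that contains $h$ and is closed under $\Gamma$. By Appendix C, the sums $F_\varphi(x)=\sum_n\varphi(x^n)$, $\varphi\in\mathcal V_0$, are $\mathcal M_1$-measurable at $x=X_T$. We show that they determine $[x]$ for almost every $x$.

The space $\mathcal W=\{\varphi':\varphi\in\mathcal V_0\}$ is closed under $w\mapsto(w^2)'$. Suppose it is finite-dimensional. The vanishing orders at any point are then bounded, while the map sends order $l\ge1$ to $2l-1$. So all zeros are simple, and $\dim\mathcal W\le2$. In dimension one, $(w^2)'=cw$, so $w$ is affine. In dimension two, the same argument applies to the one-dimensional subspace vanishing at any given point, and two such subspaces span $\mathcal W$. Thus $h'$ is affine, a contradiction.

We may therefore choose $\varphi_1,\dots,\varphi_M\in\mathcal V_0$ with linearly independent derivatives. The map $F=(F_{\varphi_i})$ has an invertible Jacobian at almost every $x$. Fix such an $x$, and let $x'$ have the same value of every sum. The entries of $\nabla F\nabla F^T$ are sums, so $\nabla F(x')$ is also invertible.

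Run the gradient flow of $c\cdot F$ for unit time from $x$ and from $x'$, with $c\in\mathbb R^M$ small. Every time derivative of a sum is again a sum. By analyticity, all sums agree along the two flows. The two endpoint maps are local diffeomorphisms in $c$. We thus obtain a local diffeomorphism $\phi$, with $\phi(x)=x'$, that preserves all sums.

Since $\phi$ preserves $F$ and $\nabla F\nabla F^T$, its Jacobian is orthogonal. So $\phi(z)=Oz+b$ is a rigid motion, and $F_h\circ\phi=F_h$ everywhere by analyticity. The Hessian of $F_h$ is diagonal, and has distinct entries at generic points. Hence $O$ is a signed permutation matrix.

Comparing gradients gives $h'(z)=\pm h'(\pm z+b_n)$ for each coordinate, with matching signs. Monotonicity of $h$ excludes the minus sign, and the absence of a period forces $b_n=0$. Thus $[x']=[x]$. By the Lusin–Souslin theorem, $[X_T]$ is $\mathcal M_1$-measurable. ∎

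### G. Proof of Theorem 5.1

The observation model enters the proofs only through the independence of windows, Lemma B.1, the bounds (6) and Lemma A.1. Independence is immediate for scans, using windows $(t,t+\tau]$.

For Lemma B.1, take $S_0=\sum_l\nu^{k}\mathrm{He}_\alpha(Z_i^l/\nu)$, where $\mathrm{He}_\alpha$ is the monic Hermite polynomial and $k=|\alpha|$. Its conditional mean is $m_\alpha(X_{i/\lambda})$, and $S_0=O(\nu^k)$. Averaging $\lceil\nu^{2k}\rceil$ scans takes time at most $C/\rho_k$.

To define $\mathsf Q^\circ_x$, replace $x_{i/\lambda}$ by $x_{\max(t_i,t_0)}$ in each scan after $t_0$. Here the $t_i$ are independent and uniform on $((i-1)/\lambda,i/\lambda)$. The relative entropy of this replacement is at most $(2\nu^2)^{-1}$ times the expected sum of the squared changes in $H$. Moreover,

$$
\nu^{-2}\sum_i\mathsf E|X_{i/\lambda}-X_{\max(t_i,t_0)}|^2\le\frac{C(T-t_0)}{\nu^2}=\frac{C(T-t_0)}{\lambda\sigma^2}.
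$$

These bounds replace (6). Finally, reveal the $t_i$ and apply Lemma 2.1 with $\theta=\nu^{-2}$. Lemma A.1 follows from

$$
\mathsf E\sum_iF(\max(t_i,t_0))\le F(t_0)+\lambda\int_{t_0}^TF\,\mathrm dt,\qquad F\ge0. \qquad∎
$$
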